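\documentclass[11pt]{amsart}

\usepackage{amssymb,mathtools}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{B_2^n}
\newcommand{\s}{\mathbb{S}^{n-1}}
\newcommand{\vol}[1][n]{\operatorname{vol}_{#1}}
\newcommand{\Vol}{\operatorname{vol}_{nm}}
\newcommand{\PP}{\Pi_{Q,p}^{\circ}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}

\title[The moment-entropy inequality for matrices]{A short proof of the moment-entropy inequality in the space of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Langharst extended the affine moment-entropy inequality of Lutwak, Yang and Zhang to the pairing of a random $n\times m$ matrix with an independent random vector in $\R^n$. The pairing is measured by a pseudo-norm on $\R^m$, and either the pseudo-norm or the density of the matrix is assumed to be even. We give a short proof of this theorem, with its sharp constant and all of its equality cases, for moments of order $p\geq 1$ and R\'enyi entropies of order $\lambda>\frac{nm}{nm+p}$. No affine isoperimetric inequality is quoted. From convex geometry we take only the Brunn--Minkowski inequality, without its equality conditions, and the convergence of Steiner symmetrals to a ball.
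\end{abstract}

\maketitle

\section{Introduction}
Every random vector $\mathcal{X}$ on $\R^d$ in this note has a density $f$ with respect to Lebesgue measure. Its moment of order $p$ is $\E|\mathcal{X}|^p$, where $|\cdot|$ is the Euclidean norm. For $0<\lambda<\infty$, its $\lambda$-R\'enyi entropy power is
\[
N_\lambda(\mathcal{X})=\begin{cases}
\left(\int_{\R^d}f^\lambda\right)^{\frac{1}{d(1-\lambda)}}, & \text{if }\lambda\neq 1,\\
\exp\left(-\frac1d\int_{\R^d}f\log f\right), & \text{if }\lambda=1.
\end{cases}
\]
Thus $N_\lambda(r\mathcal{X})=rN_\lambda(\mathcal{X})$ for $r>0$. The symbol $\sim$ stands for equality in law, $A^t$ for the transpose of a matrix $A$, and $A^{-t}$ for the inverse of $A^t$. The Euclidean unit ball $\B$ has volume $\omega_n$ and boundary $\s$.

A convex body is a compact convex set with non-empty interior. We write $\mathcal{K}^d_o$ for the convex bodies in $\R^d$ that contain the origin, possibly on the boundary, and $\mathcal{K}^d_e$ for the origin-symmetric ones. Each $K\in\mathcal{K}^d_e$ is the unit ball of a norm $\|\cdot\|_K$. For $p\geq1$ and $\lambda>\frac{d}{d+p}$, let $\mathcal{Z}_K$ be a random vector whose density is proportional to $p_{p,\lambda}(\|x\|_K)$, where
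\[
p_{p,\lambda}(s)=\begin{cases}
\left(1+(1-\lambda)\frac{s^p}{p}\right)_+^{\frac{1}{\lambda-1}}, & \text{if }\lambda\neq1,\\
e^{-s^p/p}, & \text{if }\lambda=1.
\end{cases}
\]
The vector $\mathcal{Z}=\mathcal{Z}_{\B}$ is the \textit{standard generalized Gaussian} associated with $(p,\lambda)$. In 2004, Lutwak, Yang and Zhang \cite{LYZ04} found the following extremal property of its linear images. A second proof is due to Nguyen \cite{Ng19}.

\begin{thmA}
Let $p\geq1$ and $\lambda>\frac{n}{n+p}$. Among pairs of independent random vectors on $\R^n$ with finite moments of order $p$, the ratio
\[
[N_\lambda(\mathcal{X})N_\lambda(\mathcal{Y})]^p\big/\,\E|\mathcal{X}\cdot\mathcal{Y}|^p
\]
is maximal exactly when $\mathcal{X}\sim A\mathcal{Z}$ and $\mathcal{Y}\sim\alpha A^{-t}\mathcal{Z}$ for some $A\in GL_n(\R)$ and $\alpha>0$.
\end{thmA}

Langharst \cite{La25} replaced $\mathcal{X}$ by a random element $\mathfrak{X}$ of $M_{n,m}(\R)\cong\R^{nm}$, the space of $n\times m$ matrices. The vector $\mathfrak{X}^t\mathcal{Y}\in\R^m$ is then measured by the support function $h_Q(z)=\max_{q\in Q}q\cdot z$ of a body $Q\in\mathcal{K}^m_o$. The role of the Euclidean ball passes to the body $\PP\B\in\mathcal{K}^{nm}_e$ with
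\[
\|U\|_{\PP\B}^p=\int_{\s}h_Q(U^t\xi)^p\,d\xi ,
\]
and $\mathfrak{Z}=\mathcal{Z}_{\PP\B}$ is the standard generalized Gaussian associated with $(Q,p,\lambda)$. Our purpose is to give a short proof of his main theorem, \cite[Theorem 1.1]{La25}. The constants $D_{d,p,\lambda}$ are those of \cite{La25} and are written out in \eqref{eq:D}.

\begin{theorem}
\label{t:main}
Let $m,n\in\N$, $Q\in\mathcal{K}^m_o$, $p\geq1$ and $\lambda>\frac{nm}{nm+p}$. Let $\mathfrak{X}$ on $M_{n,m}(\R)$ and $\mathcal{Y}$ on $\R^n$ be independent, with finite moments of order $p$. If $Q=-Q$ or the density of $\mathfrak{X}$ is even, then
\[
\E[h_Q(\mathfrak{X}^t\mathcal{Y})^p]\geq
\frac{D_{n,p,\lambda}\,D_{nm,p,\lambda}}{(n\omega_n)^{\frac{n+p}{n}}\left(nm\Vol(\PP\B)\right)^{\frac{p}{nm}}}\,
[N_\lambda(\mathfrak{X})N_\lambda(\mathcal{Y})]^p .
\]
Equality holds exactly when $\mathfrak{X}\sim A\mathfrak{Z}$ and $\mathcal{Y}\sim\alpha A^{-t}\mathcal{Z}$ for some $A\in GL_n(\R)$ and $\alpha>0$.
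\end{theorem}

The statement in \cite{La25} reads $\lambda\geq\frac{nm}{nm+p}$, but $D_{nm,p,\lambda}$ is defined there, and the proof is carried out, only above the endpoint. Nothing is lost: we check in Section~\ref{sec:other} that no positive constant is possible at the endpoint.

The proof in \cite{La25}, the only one we know of, follows Nguyen's route. The densities are replaced by their Ball bodies, using the Carlson--Levin inequality on each ray. The resulting inequality on spheres is deduced from the $m$th-order $L^p$ Santal\'o inequality of Haddad, Langharst, Putterman, Roysdon and Ye \cite{HLPRY}. That result combines the Blaschke--Santal\'o inequality with the $(L^p,Q)$ Busemann--Petty inequality. The latter comes from the $(L^p,Q)$ Petty projection inequality, whose equality case for general $Q$ is settled in \cite{HLPRY} with the help of degree theory.

We use none of these results. Given $K\in\mathcal{K}^n_e$, define $K^\sharp\in\mathcal{K}^{nm}_e$ by
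\begin{equation}
\label{eq:sharp}
\|U\|_{K^\sharp}^p=(n+p)\int_Kh_Q(U^ty)^p\,dy,\qquad U\in M_{n,m}(\R).
\end{equation}
All the geometry we need is contained in the next statement.

\begin{theorem}
\label{t:geo}
Let $m,n\in\N$, $Q\in\mathcal{K}^m_o$ and $p\geq1$. If $K\in\mathcal{K}^n_e$ has volume $\omega_n$, then
\[
\Vol(K^\sharp)\leq\Vol(\PP\B),
\]
with equality exactly when $K$ is an ellipsoid.
\end{theorem}

This statement is not new, as it follows from \cite[Lemma 3.1]{La25} with $L=K^\sharp$. Its advantage is that it has a short direct proof, because the body to be symmetrized is convex and lies in $\R^n$. The equality case can be read off from a single extreme slice of $K^\sharp$. It requires neither the equality case of the Brunn--Minkowski inequality nor strict convexity, so $p=1$ and non-smooth $Q$ need no separate treatment. Theorem~\ref{t:main} follows by applying one elementary inequality to $\mathcal{Y}$ and then to $\mathfrak{X}$.

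The argument owes much to earlier work. Comparing slices of polar bodies before and after a Steiner symmetrization is the method of Ball \cite{Ball86} and of Meyer and Pajor \cite{MP90} for the Blaschke--Santal\'o inequality. For $m=1$, Theorem~\ref{t:geo} is the symmetric convex case of an inequality of Lutwak and Zhang \cite{LZ97}, also proved by symmetrization. Campi and Gronchi \cite{CG02,CG06} treated $L^p$ centroid bodies and their polars by moving parallel chords, and equality in their work likewise forces the displacement of the chords to be linear. Steiner-type symmetrization in $M_{n,m}(\R)$ was developed in \cite{HLPRY,Ha23}; the slices used below are orthogonal to the fibers used there. For the case $p=\infty$ of Theorem~\ref{t:geo}, see \cite[Theorem 1.4]{HLPRY} and \cite[Theorem 1.9]{LMR26}. Finally, the inequality for one random vector, and the plan of combining it with a volume inequality, come from \cite{LYZ04}.

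Section~\ref{sec:prelim} collects the classical facts we quote. Both theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:other}, which is not needed for them, records what else the same proof gives.

\section{Preliminaries}
\label{sec:prelim}
Let $n\geq2$, $K\in\mathcal{K}^n_e$ and $u\in\s$, and let $\Omega$ be the relative interior of the orthogonal projection of $K$ onto $u^\perp$. Then
\[
\operatorname{int}K=\{x+su: x\in\Omega,\ |s-\beta(x)|<\delta(x)\},
\]
where $\beta$ and $\delta>0$ are continuous on $\Omega$, because $\delta+\beta$ and $\delta-\beta$ are concave. We call $\beta$ the \textit{midpoint function} of $K$ in the direction $u$. Replacing $\beta$ by $0$ and taking the closure gives the Steiner symmetral $S_uK\in\mathcal{K}^n_e$, which has the same volume as $K$.

We quote two textbook theorems; see \cite[Sections 7.1 and 10.3]{Sch14}. The first is a special case of the Brunn--Minkowski inequality.

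\begin{thmB}
If $C\subset\R^d$ is compact and convex, then $\vol[d]\left(\frac12(C-C)\right)\geq\vol[d](C)$.
\end{thmB}

\begin{thmC}
If $K\in\mathcal{K}^n_e$ has volume $\omega_n$, then there are bodies $K_j$, each obtained from $K$ by finitely many Steiner symmetrizations, that converge to $\B$ in the Hausdorff metric.
\end{thmC}

A finite function on $\R^d$ that is even, convex, positively $p$-homogeneous and positive away from the origin equals $\|\cdot\|_K^p$ for a unique $K\in\mathcal{K}^d_e$. The function
\[
\varphi(z)=\tfrac12\left(h_Q(z)^p+h_Q(-z)^p\right),\qquad z\in\R^m,
\]
has these four properties, the last because $Q$ has positive width in every direction. Since $K=-K$, we may replace $h_Q^p$ by $\varphi$ in \eqref{eq:sharp}. In particular, \eqref{eq:sharp} does define a body $K^\sharp\in\mathcal{K}^{nm}_e$. The map $K\mapsto K^\sharp$ reverses inclusions. Polar coordinates and a linear change of variables give
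\begin{equation}
\label{eq:cov}
(\B)^\sharp=\PP\B,\qquad (TK)^\sharp=|\det T|^{-\frac1p}\,T^{-t}K^\sharp\quad\text{for }T\in GL_n(\R).
\end{equation}
Hence $\Vol((TK)^\sharp)=\Vol(K^\sharp)$ when $|\det T|=1$.

We next recall the constants. Let $\kappa=(d+p)\lambda-d>0$. Put $\theta=\frac{1}{1-\lambda}-\frac dp$ if $\lambda<1$, and $\theta=\frac{\lambda}{\lambda-1}$ if $\lambda>1$. Then
\begin{equation}
\label{eq:D}
D_{d,p,\lambda}=\left(\frac{\Gamma(1+\frac dp)}{d}\right)^{-\frac pd}\times
\begin{cases}
\frac{d|1-\lambda|}{\kappa}\left(\left(\frac{p\lambda}{\kappa}\right)^{\frac1{1-\lambda}}\frac{\Gamma(\theta)}{\Gamma(\theta+\frac dp)}\right)^{-\frac pd}, & \text{if }\lambda\neq1,\\
\frac{d}{pe}, & \text{if }\lambda=1.
\end{cases}
\end{equation}
All we need to know about them is that, for $K\in\mathcal{K}^d_e$,
\begin{equation}
\label{eq:model}
\E\|\mathcal{Z}_K\|_K^p=D_{d,p,\lambda}\,(d\vol[d](K))^{-\frac pd}\,N_\lambda(\mathcal{Z}_K)^p .
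\end{equation}
To check this, write the density of $\mathcal{Z}_K$ as $g=c\,p_{p,\lambda}(\|\cdot\|_K)$ and use
\begin{equation}
\label{eq:polar}
\int_{\R^d}\psi(\|x\|_K)\,dx=d\vol[d](K)\int_0^\infty\psi(r)r^{d-1}\,dr .
\end{equation}
For $\lambda\neq1$, the variable $|1-\lambda|r^p/p$ turns the mass and the moment into Beta integrals, which give
\[
\frac1c=\vol[d](K)\left(\frac{p}{|1-\lambda|}\right)^{\frac dp}\frac{\Gamma(1+\frac dp)\Gamma(\theta)}{\Gamma(\theta+\frac dp)},
\qquad \E\|\mathcal{Z}_K\|_K^p=\frac{dp}{\kappa}.
\]
Consequently $\int g^\lambda=c^{\lambda-1}\left(1+(1-\lambda)\frac d\kappa\right)=c^{\lambda-1}\frac{p\lambda}{\kappa}$. For $\lambda=1$, one finds $\frac1c=\vol[d](K)p^{d/p}\Gamma(1+\frac dp)$, $\E\|\mathcal{Z}_K\|_K^p=d$ and $N_1(\mathcal{Z}_K)^d=e^{d/p}/c$. In both cases \eqref{eq:model} follows.

\section{Proof of the main results}
\label{sec:proofs}
We begin with the effect of one symmetrization.

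\begin{lemma}
\label{l:steiner}
Let $n\geq2$, $K\in\mathcal{K}^n_e$, $u\in\s$ and $S=S_uK$. Then
\[
\Vol(K^\sharp)\leq\Vol(S^\sharp).
\]
If equality holds, then the midpoint function of $K$ in the direction $u$ is $\beta(x)=x\cdot w$ for some $w\in u^\perp$.
\end{lemma}

\begin{proof}
Decompose each matrix orthogonally as $U=W+ua^t$, where $a\in\R^m$ and $W^tu=0$, and write $U=(W,a)$. Then $U^t(x+su)=W^tx+sa$ for $x\in u^\perp$. For a set $L$ of matrices, let $L_a=\{W:(W,a)\in L\}$.

For either sign, $x+su\mapsto x+(\beta(x)\pm s)u$ is a measure-preserving map of $\operatorname{int}S$ onto $\operatorname{int}K$. As $\varphi$ is even, we get, for either sign,
\begin{equation}
\label{eq:two}
\|(W,a)\|_{K^\sharp}^p=(n+p)\int_S\varphi\big(sa\pm(W^tx+\beta(x)a)\big)\,dx\,ds .
\end{equation}
Let $W_1,W_2\in K^\sharp_a$. Use the plus sign for $W_1$ and the minus sign for $W_2$, and average. By the convexity of $\varphi$,
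\[
1\geq(n+p)\int_S\varphi\left(sa+\tfrac12(W_1-W_2)^tx\right)dx\,ds=\left\|\left(\tfrac12(W_1-W_2),a\right)\right\|_{S^\sharp}^p .
\]
Thus $\frac12(K^\sharp_a-K^\sharp_a)\subset S^\sharp_a$. By Theorem B, the volume of $K^\sharp_a$ is at most that of $S^\sharp_a$ for every $a$. Integrating over $a$ proves the inequality.

Suppose that equality holds, and fix any $a$ with $\|(0,a)\|_{S^\sharp}=1$. We claim that $K^\sharp_a\neq\emptyset$. Otherwise, by compactness, $K^\sharp_b=\emptyset$ for all $b$ in an open neighborhood $O$ of $a$. The open set $\{(W,b):b\in O\}$ meets the convex body $S^\sharp$, and so meets it in positive volume. The inequality would then be strict.

Choose $W\in K^\sharp_a$ and put $v(x)=W^tx+\beta(x)a$. Averaging the two forms of \eqref{eq:two} gives
\[
\int_S\left[\frac{\varphi(sa+v(x))+\varphi(sa-v(x))}{2}-\varphi(sa)\right]dx\,ds=\frac{\|(W,a)\|_{K^\sharp}^p-1}{n+p}\leq0 .
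\]
The integrand is nonnegative and continuous on $\operatorname{int}S$, so it vanishes there. At $s=0$ this says that $\varphi(v(x))=0$, that is, $v(x)=0$, for all $x\in\Omega$. Since $a\neq0$, we obtain $\beta(x)=x\cdot w$ with $w=-Wa/|a|^2\in u^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:geo}]
If $n=1$, then $K=\B$, so let $n\geq2$. Take $K_j$ from Theorem C and fix $0<r<1$. For large $j$ we have $r\B\subset K_j$, and Lemma~\ref{l:steiner} gives
\[
\Vol(K^\sharp)\leq\Vol(K_j^\sharp)\leq\Vol((r\B)^\sharp).
\]
By \eqref{eq:cov}, the inequality follows as $r\to1$, and ellipsoids give equality.

Now let $K$ give equality. After a volume-preserving linear map, we may assume that the positive definite matrix $\int_Kyy^t\,dy$ is a multiple of the identity. Fix $u\in\s$. The inequality just proved applies to $S_uK$, so equality holds in Lemma~\ref{l:steiner}, and $\beta(x)=x\cdot w$ with $w\in u^\perp$. On each chord of $K$ parallel to $u$, the function $y\cdot w$ is therefore constant and equal to the mean of $y\cdot u$. Hence
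\[
0=\int_K(y\cdot u)(y\cdot w)\,dy=\int_K(y\cdot w)^2\,dy,
\]
and $w=0$. So $K$ is invariant under reflection in every hyperplane $u^\perp$, and it is a ball.
\end{proof}

The last paragraph reproves the classical characterization of ellipsoids by the midpoints of their chords, due to Bertrand and Brunn. Compare \cite{MR18}, where the John ellipsoid serves the same purpose.

The second ingredient is a special case of \cite[Lemma 4.1]{LYZ04}. We prove it by the usual tangent-line argument for maximum entropy, which treats all $\lambda$ at once.

\begin{proposition}
\label{p:one}
Let $p\geq1$, $\lambda>\frac{d}{d+p}$ and $K\in\mathcal{K}^d_e$. If $\mathcal{X}$ is a random vector on $\R^d$ with finite moment of order $p$, then
\[
\E\|\mathcal{X}\|_K^p\geq D_{d,p,\lambda}\,(d\vol[d](K))^{-\frac pd}\,N_\lambda(\mathcal{X})^p ,
\]
with equality exactly when $\mathcal{X}\sim r\mathcal{Z}_K$ for some $r>0$.
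\end{proposition}

\begin{proof}
Dilate $\mathcal{X}$ so that $\E\|\mathcal{X}\|_K^p=\E\|\mathcal{Z}_K\|_K^p$. Let $f$ be its density, and let $g=c\,p_{p,\lambda}(\|\cdot\|_K)$ be that of $\mathcal{Z}_K$. Set $\eta(\tau)=\tau^\lambda/(\lambda-1)$ if $\lambda\neq1$, and $\eta(\tau)=\tau\log\tau$ if $\lambda=1$. Then $\eta$ is strictly convex on $[0,\infty)$, and $N_\lambda(\mathcal{X})$ is a strictly decreasing function of $\int\eta(f)$. By \eqref{eq:model}, it suffices to show that $\int\eta(f)\geq\int\eta(g)$, with equality only if $f=g$ almost everywhere.

Put $\ell(x)=\eta'(c)-\frac{\lambda}{p}c^{\lambda-1}\|x\|_K^p$. Where $g>0$, we have $\eta'(g)=\ell$. Where $g=0$, which happens only for $\lambda>1$, we have $\ell\leq0=\eta'(0)$. In both cases
\[
\eta(f)\geq\eta(g)+\ell\,(f-g),
\]
with equality only at points where $f=g$. The right-hand side is integrable. Moreover $\int\ell\,(f-g)=0$, since $f$ and $g$ have the same mass and the same moment. Integration completes the proof.
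\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The symmetry hypothesis is used only through the identity
\begin{equation}
\label{eq:sym}
\E[h_Q(\mathfrak{X}^t\mathcal{Y})^p]=\E\,\varphi(\mathfrak{X}^t\mathcal{Y}).
\end{equation}
The function $y\mapsto\E\,\varphi(\mathfrak{X}^ty)$ is finite, even, convex and $p$-homogeneous. It is positive for $y\neq0$ because $\mathfrak{X}$ has a density. So there is $K\in\mathcal{K}^n_e$ with
\[
\|y\|_K^p=\E\,\varphi(\mathfrak{X}^ty).
\]
Dilating $\mathfrak{X}$ affects neither the inequality nor the stated equality condition, so we may assume that $\vol(K)=\omega_n$. By \eqref{eq:sym}, independence and Proposition~\ref{p:one},
\begin{equation}
\label{eq:Y}
\E[h_Q(\mathfrak{X}^t\mathcal{Y})^p]=\E\|\mathcal{Y}\|_K^p\geq D_{n,p,\lambda}\,(n\omega_n)^{-\frac pn}N_\lambda(\mathcal{Y})^p .
\end{equation}
By Fubini's theorem and \eqref{eq:polar}, $\E\|\mathfrak{X}\|_{K^\sharp}^p=(n+p)\int_K\|y\|_K^p\,dy=n\omega_n$. Proposition~\ref{p:one} in dimension $nm$, followed by Theorem~\ref{t:geo}, therefore gives
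\begin{equation}
\label{eq:X}
n\omega_n\geq\frac{D_{nm,p,\lambda}\,N_\lambda(\mathfrak{X})^p}{\left(nm\Vol(K^\sharp)\right)^{\frac p{nm}}}\geq\frac{D_{nm,p,\lambda}\,N_\lambda(\mathfrak{X})^p}{\left(nm\Vol(\PP\B)\right)^{\frac p{nm}}} .
\end{equation}
Multiplying \eqref{eq:Y} by \eqref{eq:X} proves the inequality.

The left-hand sides of \eqref{eq:Y} and \eqref{eq:X} are positive and finite. So equality holds in the theorem exactly when it holds throughout both, that is, when
\begin{equation}
\label{eq:eq}
K\text{ is an ellipsoid},\qquad\mathcal{Y}\sim r_1\mathcal{Z}_K,\qquad\mathfrak{X}\sim r_2\mathcal{Z}_{K^\sharp}
\end{equation}
for some $r_1,r_2>0$. Assume \eqref{eq:eq}, and write $K=T\B$ with $|\det T|=1$. Then $\mathcal{Z}_K\sim T\mathcal{Z}$ and, by \eqref{eq:cov}, $\mathcal{Z}_{K^\sharp}\sim T^{-t}\mathfrak{Z}$. This is the stated form, with $A=r_2T^{-t}$ and $\alpha=r_1r_2$.

Conversely, let $\mathfrak{X}\sim A\mathfrak{Z}$ and $\mathcal{Y}\sim\alpha A^{-t}\mathcal{Z}$. By \eqref{eq:cov}, the law of $\mathfrak{Z}$ is invariant under left multiplication by orthogonal matrices. Hence $\|y\|_K^p=\E\,\varphi(\mathfrak{Z}^tA^ty)$ is a multiple of $|A^ty|^p$. So $K$ is a dilate of $A^{-t}\B$, the body $K^\sharp$ is a dilate of $A\,\PP\B$, and \eqref{eq:eq} holds.
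\end{proof}

\section{Other related inequalities}
\label{sec:other}
We have bypassed the inequality on spheres, \cite[Theorem 1.2]{La25}, but it has the same proof.

\begin{theorem}
Let $m,n\in\N$, $Q\in\mathcal{K}^m_o$ and $p\geq1$. Let $f\in L^1(\mathbb{S}^{nm-1})$ and $g\in L^1(\s)$ be nonnegative, with positive integrals. If $Q=-Q$ or $f$ is even, then
\[
\int_{\s}\int_{\mathbb{S}^{nm-1}}h_Q(U^tv)^pf(U)g(v)\,dU\,dv\geq
\frac{\|f\|_{L^{\frac{nm}{nm+p}}}\,\|g\|_{L^{\frac{n}{n+p}}}}{(n\omega_n)^{\frac{n+p}{n}}\left(nm\Vol(\PP\B)\right)^{\frac{p}{nm}}}.
\]
Equality holds exactly when, for some $A\in GL_n(\R)$, the functions $f$ and $g$ agree almost everywhere with multiples of $\|A^{-1}U\|_{\PP\B}^{-(nm+p)}$ and $|A^tv|^{-(n+p)}$, respectively.
\end{theorem}

\begin{proof}
Let $L\in\mathcal{K}^d_e$, so that $\int_{\mathbb{S}^{d-1}}\|\xi\|_L^{-d}\,d\xi=d\vol[d](L)$. For integrable $F\geq0$, H\"older's inequality gives
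\begin{equation}
\label{eq:holder}
\int_{\mathbb{S}^{d-1}}\|\xi\|_L^pF(\xi)\,d\xi\geq(d\vol[d](L))^{-\frac pd}\,\|F\|_{L^{\frac{d}{d+p}}},
\end{equation}
with equality exactly when $F$ is almost everywhere a multiple of $\|\cdot\|_L^{-(d+p)}$.

Define $K$ by $\|y\|_K^p=\int\varphi(U^ty)f(U)\,dU$, and scale $f$ so that $\vol(K)=\omega_n$. The double integral equals $\int\|v\|_K^p\,g(v)\,dv$, while $\int\|U\|_{K^\sharp}^pf(U)\,dU=n\omega_n$. Apply \eqref{eq:holder} to these two integrals, multiply, and use Theorem~\ref{t:geo}. This gives the inequality and, by \eqref{eq:cov}, the necessity of the equality condition.

If $f$ and $g$ have the stated form, then polar coordinates show that $\|y\|_K^p$ is a multiple of $\int_{A\PP\B}\varphi(U^ty)\,dU$, and hence of $|A^ty|^p$. So $K$ is a dilate of $A^{-t}\B$, and every step is an equality.
\end{proof}

The proof of Theorem~\ref{t:main} also allows three small extensions, with the corresponding equality cases. First, \eqref{eq:sym} holds as well when it is $\mathcal{Y}$ that has an even density. Second, \eqref{eq:Y} and \eqref{eq:X} do not interact, so $\mathcal{Y}$ may be given its own R\'enyi order $\mu>\frac{n}{n+p}$, with constant $D_{n,p,\mu}$.

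Third, either order may be infinite. Here $N_\infty(\mathcal{X})=\|f\|_\infty^{-1/d}$, the function $p_{p,\infty}$ is the indicator of $[0,1]$, and $D_{d,p,\infty}=d^{1+p/d}/(d+p)$, so that \eqref{eq:model} still holds. In the setting of the proof of Proposition~\ref{p:one}, suppose that $N_\infty(\mathcal{X})\geq N_\infty(\mathcal{Z}_K)$, that is, $f\leq c$ almost everywhere. Then $(\|\cdot\|_K^p-1)(f-g)$ is nonnegative and has integral zero, so $f=g$ almost everywhere. This proves the proposition for $\lambda=\infty$.

We close with the endpoint $\lambda=\frac{d}{d+p}$, where $d=nm$. Let $\mathfrak{X}$ have the even density $f$ proportional to $|U|^{-(d+p)}(\log|U|)^{-1/\lambda}$ on $\{|U|\geq2\}$ and equal to zero elsewhere. Its moment of order $p$ is finite because $\lambda<1$. However, $\int f^\lambda$ is a multiple of $\int_2^\infty\frac{dr}{r\log r}$, so $N_\lambda(\mathfrak{X})=\infty$. At this value of $\lambda$, the inequality of Theorem~\ref{t:main} therefore fails with every positive constant.

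\begin{thebibliography}{99}

\bibitem{Ball86}
{\sc Ball, K.}
{\em Isometric problems in $\ell_p$ and sections of convex sets}.
PhD thesis, University of Cambridge, 1986.

\bibitem{CG02}
{\sc Campi, S., and Gronchi, P.}
The $L^p$-Busemann--Petty centroid inequality.
{\em Adv. Math. 167} (2002), 128--141.

\bibitem{CG06}
{\sc Campi, S., and Gronchi, P.}
On volume product inequalities for convex sets.
{\em Proc. Amer. Math. Soc. 134} (2006), 2393--2402.

\bibitem{Ha23}
{\sc Haddad, J.}
A Rogers--Brascamp--Lieb--Luttinger inequality in the space of matrices.
arXiv:2309.13298.

\bibitem{HLPRY}
{\sc Haddad, J., Langharst, D., Putterman, E., Roysdon, M., and Ye, D.}
Higher-order $L^p$ isoperimetric and Sobolev inequalities.
arXiv:2305.17468.

\bibitem{La25}
{\sc Langharst, D.}
On moment-entropy inequalities in the space of matrices.
arXiv:2503.00451.

\bibitem{LMR26}
{\sc Langharst, D., Malliaris, A., and Roysdon, M.}
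On cost-induced Santal\'o-type inequalities in Polish measure spaces.
arXiv:2609.01460.

\bibitem{LYZ04}
{\sc Lutwak, E., Yang, D., and Zhang, G.}
Moment-entropy inequalities.
{\em Ann. Probab. 32} (2004), 757--774.

\bibitem{LZ97}
{\sc Lutwak, E., and Zhang, G.}
Blaschke--Santal\'o inequalities.
{\em J. Differential Geom. 47} (1997), 1--16.

\bibitem{MP90}
{\sc Meyer, M., and Pajor, A.}
On the Blaschke--Santal\'o inequality.
{\em Arch. Math. (Basel) 55} (1990), 82--93.

\bibitem{MR18}
{\sc Meyer, M., and Reisner, S.}
Ellipsoids are the only local maximizers of the volume product.
arXiv:1812.11607.

\bibitem{Ng19}
{\sc Nguyen, V.~H.}
A simple proof of the moment-entropy inequalities.
{\em Adv. in Appl. Math. 108} (2019), 31--44.

\bibitem{Sch14}
{\sc Schneider, R.}
{\em Convex Bodies: The Brunn--Minkowski Theory}, second ed.
Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
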